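\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\er}{e_{ref}}
\newcommand{\ber}{\overline e_{ref}}
\newcommand{\bphi}{\overline\varphi}
\newcommand{\bPsi}{\overline\Psi}
\newcommand{\beps}{\overline\varepsilon}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{A Short Proof of Exponential Tracking for G-DREM Adaptive Control
With Mean-Continuous Semi-PE Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short self-contained proof is given of the theorem of Glushchenko and
Lastochkin on exponential tracking under semi-persistent excitation (s-PE). The
nullspace of the extended regressor can only shrink, so one constant projection
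of the true parameters represents the uncertainty at all times. This removes
the analysis of switches, two of the three Lyapunov functions, and the
restriction on the adaptive gain. As in the original setting, the excitation
rank is the final rank of the extended regressor, and the regularization
threshold must not exceed an eventual lower bound of its nonzero eigenvalues.
The original law takes such a bound as a parameter. We prove that it exists when
the regressor is uniformly continuous in the mean, and show by an example that
without any regularity both the bound and the conclusion can fail. For a small
positive threshold, the argument also covers regressors that lose rank after a
transient.
\end{abstract}

\section{Introduction}

\textbf{Position of the Problem.} An adaptive controller has to cancel the
uncertainty only along the trajectory of the plant. If the regressor stays in a
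subspace, the parameters orthogonal to that subspace have no effect on the
motion. Exponential tracking is therefore possible even when the parameters
cannot be identified.

\textbf{Preview and Background.} The classical theory obtains exponential
convergence from persistent excitation (PE) \cite{NA,SB}. Marino and Tomei
\cite{MT,TM} treated regressors that are exciting in a subspace only. Later work
on such regressors includes \cite{Cao,UB}.

Glushchenko and Lastochkin \cite{GDREM} adapted dynamic regressor extension and
mixing (DREM) \cite{DREM} to this situation. Their generalized procedure
(G-DREM) replaces the vanishing eigenvalues of Kreisselmeier's extended
regressor \cite{Kr} with a positive constant. In \cite{GL} they combined it with
nonlinear damping \cite{KKK} to control plants with matched uncertainty. Their
main result \cite[Theorem~2]{GL} concerns a semi-persistently exciting (s-PE)
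regressor whose rank and nullspace switch finitely many times. For a large
enough adaptive gain, it asserts that the tracking error tends exponentially to
zero and the parameter error to a ball.

\textbf{Motivation.} The proof in \cite{GL}, which is the only one known to us,
follows a parameter that jumps at every switch of the nullspace. It solves an
equation driven by Dirac impulses and uses three Lyapunov functions. The passage
of excitation through the filters rests on a cited lemma and on an analogy with
the PE case, and the transient caused by the initial tracking error is left out.
Our aim is a shorter argument that also contains these steps.

\textbf{Contribution and organization of the paper.} The simplification has
three parts.
\begin{enumerate}
\item[\textbf{C1}] The switches need no analysis. The last nullspace of the
extended regressor is orthogonal to the whole history of the regressor, so a
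single constant parameter serves from the initial instant onward.
\item[\textbf{C2}] The estimate eventually obeys a stable first-order equation,
and so does an upper bound of the tracking error. The bound on the parameter
error is then a triangle inequality. No relation between the gains is needed.
\item[\textbf{C3}] The eigenvalue bound for the extended regressor follows from
one averaging identity. No lemma of adaptive control is imported.
\end{enumerate}

Three conditions that are implicit in \cite{GL} are stated explicitly here.
The rank of excitation is the final rank of the extended regressor (the two
share one symbol in \cite{GL}). Its nonzero eigenvalues eventually have a lower
bound $\mu>0$ (in \cite{GL} this number is a parameter of the law). The
regularization threshold is at most $\mu$ (in \cite{GL} only zero eigenvalues
are treated as replaced). The existence of $\mu$ is asserted in \cite{GL} for
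every s-PE regressor. Read literally, that assertion and the theorem are false,
as Section~V shows. We prove both under a continuity condition that is weaker
than the usual hypothesis for preserving PE under filtering, namely boundedness
of the regressor and its derivative \cite[Lemma~2.6.7]{SB}.

Several ingredients are known. The closest idea is due to Shen \emph{et al.}
\cite[Theorem~1]{Shen}, who use nested nullspaces of a different information
matrix to analyze a composite law. Cao \emph{et al.} \cite{Cao} recover the
excited subspace from the nullspace of Kreisselmeier's matrix. The preservation
of full-rank PE by that matrix is studied in \cite{AUKV}, and the effect of
linear filters on excitation in \cite{SF}. The damping estimate and its use in
a cascade come from the modular design of \cite{KKK}.

Section~II recalls the identifier, and Section~III the control problem.
Section~IV states the results, and Section~V tests their hypotheses on examples.
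Section~VI concludes. All proofs of the results in Section~IV are in the
Appendix.

\textbf{Notation and Definition.} Time starts at zero, $\|\cdot\|$ is the
Euclidean or spectral norm, and $\dagger$ denotes the pseudoinverse. The
eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$.
``Eventually'' means for all sufficiently large $t$, up to a set of measure
zero. We write $X\approx Y$ if eventually $\|X(t)-Y(t)\|\le Ce^{-ct}$ for some
$C,c>0$. This relation survives multiplication by bounded signals.

One elementary fact is used repeatedly. Let $g$ be a bounded scalar function
with $g\ge g_0>0$ eventually. Then
\begin{equation}\label{cmp}
\dot w=-gw+b,\quad b\approx0\quad\Longrightarrow\quad w\approx0,
\end{equation}
and the same holds for a scalar $w\ge0$ with $\dot w\le-gw+b$. Indeed, for
large $s$ and $t\ge s$ the integrating factor gives
\[
\|w(t)\|\le e^{-g_0(t-s)}\|w(s)\|+\int_s^te^{-g_0(t-\tau)}\|b(\tau)\|\,d\tau .
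\]

\begin{definition}
A regressor $\Psi(t)\in\R^p$ is s-PE with rank $r\ge1$ if there are
$T,\underline\alpha,\overline\alpha>0$ such that
$G(t)=\int_t^{t+T}\Psi\Psi\T ds$ eventually satisfies
\begin{equation}\label{spe}
\underline\alpha\le\lambda_i(G(t))\le\overline\alpha,\qquad i=1,\dots,r .
\end{equation}
\end{definition}

\begin{definition}
A regressor $\Psi$ is \emph{mean-continuous} (uniformly continuous in the mean)
if
\begin{equation}\label{mc}
\lim_{\tau\to0^+}\ \sup_{t\ge0}\int_t^{t+1}\|\Psi(s+\tau)-\Psi(s)\|^2ds=0 .
\end{equation}
\end{definition}

The length of the window in \eqref{mc} is immaterial. Every uniformly continuous
regressor is mean-continuous. So is every bounded regressor whose derivative is
uniformly bounded between jumps separated by a dwell time, because the integral
is then $O(\tau)$. This is the class used in \cite{NA}.

\section{Preliminaries}

The G-DREM identifier \cite{GDREM,GL} receives a regressor $\bphi(t)\in\R^p$ and
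a regressand $z(t)\in\R^m$. The \emph{extension} step is
\begin{equation}\label{ext}
\begin{aligned}
\dot\varphi&=-k_0\varphi+\bphi\,\bphi\T,&\varphi(0)&=0,\\
\dot y&=-k_0y+\bphi z\T,&y(0)&=0,
\end{aligned}
\end{equation}
with $k_0>0$.

The \emph{regularization} step has parameters $\varepsilon>0$ and $\beps\ge0$.
An eigenvalue of $\varphi(t)$ is \emph{discarded} if it is zero or less than the
threshold $\beps$. The matrix $\Phi(t)$ is obtained from $\varphi(t)$ by keeping
the eigenvectors and replacing each discarded eigenvalue with $\varepsilon$. If
all eigenvalues are discarded, then $\Phi(t)=0$.

The \emph{mixing} step forms $\omega=\det\Phi$ and $\Upsilon=\adj(\Phi)y$. The
estimate $\hat\theta(t)\in\R^{p\times m}$ is updated by
\begin{equation}\label{law}
\dot{\hat\theta}=-\gamma\omega(\omega\hat\theta-\Upsilon),\qquad
\gamma=\begin{cases}\gamma_1,&\omega\le\omega_0,\\
\gamma_0/\omega^2,&\omega>\omega_0,\end{cases}
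\end{equation}
where $\gamma_0,\gamma_1,\omega_0>0$. In particular, $\gamma$ is bounded. The
choice in \cite{GL} is $\omega_0=\min\{\mu^p,\varepsilon^p\}$. Here any positive
$\omega_0$ is allowed.

\begin{remark}
In two degenerate cases we follow the purpose of the regularization rather than
its printed formula \cite[Eq.~(6)]{GL}. Zero eigenvalues are replaced also when
$\beps=0$, and $\Phi$ is not set to zero merely because the retained eigenvalues
happen to equal $\varepsilon$.
\end{remark}

\section{Problem Statement}

The plant and the reference model are
\begin{equation}\label{plant}
\begin{aligned}
\dot x&=Ax+B\bigl(u-\theta\T\Psi(x,t)\bigr),\\
\dot x_{ref}&=A_{ref}x_{ref}+BK_rz_{cmd}.
\end{aligned}
\end{equation}
Here $x\in\R^n$, $u\in\R^m$, the matrices $A$ and $B$ are known, and
$A_{ref}=A+BK_x$ is Hurwitz. The constant $\theta\in\R^{p\times m}$ is unknown,
with $\|\theta\|\le\theta_{\max}$. As in the parametrization of \cite{GL},
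$B^\dagger B=I$. Let $P\succ0$ solve $A_{ref}\T P+PA_{ref}=-Q$ with $Q\succ0$.

With $\er=x-x_{ref}$ and $\kappa>0$, the control is
\begin{equation}\label{ctrl}
\begin{aligned}
u&=K_xx+K_rz_{cmd}+v,\\
v&=\hat\theta\T\Psi-\kappa\|\Psi\|^2B\T P\er,
\end{aligned}
\end{equation}
so that
\begin{equation}\label{err}
\dot e_{ref}=A_{ref}\er+B(v-\theta\T\Psi).
\end{equation}
For $w\in\{\Psi,\er,v\}$, define $\overline w$ by
\begin{equation}\label{filt}
\dot{\overline w}=-l\overline w+w,\qquad\overline w(0)=0,
\end{equation}
where $l>0$. The identifier is fed with
\begin{equation}\label{reg}
\begin{aligned}
\bphi&=\frac{\bPsi}{1+\|\bPsi\|^2},\\
z&=\frac{\overline v-B^\dagger(\er-l\ber-A_{ref}\ber)}{1+\|\bPsi\|^2}.
\end{aligned}
\end{equation}

As in \cite{GL}, hypotheses on $\Psi(t)=\Psi(x(t),t)$ refer to a given
closed-loop solution on $[0,\infty)$. The solution is locally absolutely
continuous, $\Psi$ is locally square integrable, and $x(0)$, $x_{ref}(0)$,
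$\hat\theta(0)$ are arbitrary.

The goal \cite[Eq.~(16)]{GL} is to show that, for some $C,c>0$ and all $t\ge0$,
\begin{equation}\label{goal}
\|\er(t)\|\le Ce^{-ct},\quad
\|\hat\theta(t)-\theta\|\le\theta_{\max}+Ce^{-ct}.
\end{equation}
The constants may depend on the solution, as they do in \cite[Theorem~2]{GL}
through the switching instants.

\section{Main Result}

The first statement needs no excitation.

\begin{proposition}\label{p1}
Along every solution:
\begin{enumerate}
\item[1)] $\varphi$ is bounded and $y\approx\varphi\theta$;
\item[2)] the range of $\varphi(t)$ is nondecreasing and changes at most $p$
times. Its final value contains $\Psi(t)$ for almost every $t\ge0$.
\end{enumerate}
\end{proposition}

The second statement carries excitation from $\Psi$ to $\varphi$. From now on,
$\Pi$ is the orthogonal projector onto the subspace $S$ under discussion.

\begin{proposition}\label{p2}
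Let $\Psi$ eventually lie in a subspace $S\subseteq\R^p$. If $\Psi$ is
mean-continuous and s-PE with rank $\dim S$, then there is $\mu>0$ such that
\begin{equation}\label{mu}
\Pi\varphi(t)\Pi\succeq\mu\Pi\quad\text{eventually}.
\end{equation}
\end{proposition}

When $S$ is the final range of $\varphi$, inequality \eqref{mu} says that $\mu$
is an eventual lower bound of the nonzero eigenvalues of $\varphi$. This is the
role of $\mu$ in \cite{GL}.

\begin{theorem}\label{t1}
Let $S$ be the final range of $\varphi$, and let $r=\dim S\ge1$.
\begin{enumerate}
\item[1)] If $\Psi$ is mean-continuous and s-PE with rank $r$, then \eqref{mu}
holds for some $\mu>0$.
\item[2)] Whenever \eqref{mu} holds with $\mu>0$ and $0\le\beps\le\mu$, the
law \eqref{law} gives $\hat\theta\approx\Pi\theta$ and achieves \eqref{goal},
for all positive $\kappa,\gamma_0,\gamma_1,\omega_0,\varepsilon$.
\end{enumerate}
\end{theorem}

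With the conditions made explicit in Section~I, Theorem~\ref{t1} contains both
Theorem~1 (constant nullspace) and Theorem~2 (switching nullspace) of
\cite{GL}. The hypothesis of finitely many switches holds automatically by
Proposition~\ref{p1}. The requirement $\gamma_0>1/(2\kappa)$ is not needed, and
the PE case $r=p$ is included.

Proposition~\ref{p1} also shows that the exact rank of $\varphi$ never falls.
The number of eigenvalues above a positive threshold can fall, however, when
$\Psi$ stops exciting some directions. A few more lines cover this case. They
are not needed for Theorem~\ref{t1}.

\begin{theorem}\label{t2}
Let $\Psi$ eventually lie in a subspace $S$ of dimension $1\le r<p$, and let it
be mean-continuous and s-PE with rank $r$. If $0<\beps\le\mu$, with $\mu$ as in
\eqref{mu}, then $\hat\theta\approx\Pi\theta$ and \eqref{goal} holds, for all
positive $\kappa,\gamma_0,\gamma_1,\omega_0,\varepsilon$.
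\end{theorem}

\begin{remark}
Let $a=\lambda_n(Q)/\lambda_1(P)$, and let $g_0>0$ be an eventual lower bound of
$\gamma\omega^2$. The proof of Theorem~\ref{t1} gives every rate
$0<c<\min\{l,k_0,g_0,a/2\}$. If $\er(0)=0$, then $y=\varphi\theta$ exactly and
$l,k_0$ drop out. If $\omega_0<\mu^r\varepsilon^{p-r}$, one can take
$g_0=\gamma_0$.
\end{remark}

\section{Analytical Examples}

Let $m=1$. The first two cases show that none of the conditions made explicit
in Section~I can simply be omitted. The third illustrates Theorem~\ref{t2}.

\textbf{Case 1.} An oscillation of growing frequency, which is a classical
obstacle to preserving excitation under filtering. Take
\[
\Psi=\begin{bmatrix}\cos(e^{lt}-1)\\0\end{bmatrix},\qquad
\bPsi=\frac{e^{-lt}}{l}\begin{bmatrix}\sin(e^{lt}-1)\\0\end{bmatrix}.
\]
The integral $\int_t^{t+1}\cos^2(e^{ls}-1)\,ds$ is positive, continuous, and
tends to $1/2$. Thus \eqref{spe} holds with $r=1$ for all $t\ge0$. Also
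$\varphi=\mathrm{diag}(\lambda,0)$ with $\lambda(t)>0$ for $t>0$, so the rank
and the nullspace are constant. But $\lambda\approx0$ by \eqref{cmp}, and no
$\mu$ exists.

For any tuning, $\omega\approx0$, so $J=\int_0^\infty\gamma\omega^2dt$ is
finite. It does not depend on $\hat\theta(0)$. The second entry of $\Upsilon$
vanishes, whence $\hat\theta_2(t)\to e^{-J}\hat\theta_2(0)$. The second bound in
\eqref{goal} therefore fails for large $|\hat\theta_2(0)|$.

\textbf{Case 2.} A mismatch of ranks, or a large threshold. The regressor
$\Psi=[1\ \ e^{-t}\ \ 0]\T$ is s-PE with rank one, while $\varphi$ has rank two
for $t>0$. For $\beps=0$ we have $\lambda_2(\varphi)\le\varphi_{22}\approx0$ and
hence $\omega\approx0$. The argument of Case~1 then applies to $\hat\theta_3$.
For any regressor, a threshold $\beps>1/(4k_0)\ge\|\varphi\|$ stops adaptation
altogether.

\textbf{Case 3.} A loss of rank. The first experiment of \cite{GL} has
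$\theta=[-1.75\ \ 0.5]\T$ and
\[
\Psi(t)=\begin{cases}[1\ \ {-5}\cos10t]\T,&t<5,\\
\cos(10t)\,[1\ \ {-5}]\T,&t\ge5.\end{cases}
\]
Here $\varphi(t)$ has full rank for all $t>0$, although the excitation has final
rank one. Theorem~\ref{t2} applies with $S$ spanned by $[1\ \ {-5}]\T$. For every
sufficiently small $\beps>0$ it gives \eqref{goal} and
$\hat\theta\approx\frac{17}{104}[-1\ \ 5]\T$.

\section{Conclusion and Future Work}

Suppose that the regressor is mean-continuous and s-PE with the final rank of
$\varphi$, and that the threshold is at most $\mu$. Then the G-DREM closed loop
is eventually a cascade of two exponentially stable systems about one constant
parameter. Exponential tracking follows for all positive gains, with no analysis
of switches. Regressors whose excited subspace keeps rotating are not covered,
and are a natural subject for further study.

\renewcommand{\theequation}{A\arabic{equation}}
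\setcounter{equation}{0}
\section*{Appendix}

\emph{Proof of Proposition~\ref{p1}.} 1) Since $\|\bphi\|\le1/2$, we have
$\|\varphi\|\le1/(4k_0)$. By \eqref{err} and \eqref{filt}, the signal
\[
\chi=\er-l\ber-A_{ref}\ber-B(\overline v-\theta\T\bPsi)
\]
obeys $\dot\chi=-l\chi$, $\chi(0)=\er(0)$. Hence
\[
z-\theta\T\bphi=-B^\dagger\chi/(1+\|\bPsi\|^2)\approx0 .
\]
The difference $d=y-\varphi\theta$ satisfies
$\dot d=-k_0d+\bphi(z-\theta\T\bphi)\T$, so $d\approx0$ by \eqref{cmp}.

2) For every $q\in\R^p$,
\begin{equation}\label{quad}
q\T\varphi(t)q=\int_0^te^{-k_0(t-s)}
\frac{(q\T\bPsi(s))^2}{(1+\|\bPsi(s)\|^2)^2}\,ds .
\end{equation}
Thus $q\in\ker\varphi(t)$ if and only if $q\T\bPsi=0$ on $[0,t]$. The nullspaces
are therefore nested, and each change lowers their dimension. If $q$ belongs to
the last one, then $q\T\bPsi\equiv0$, and
$q\T\Psi=q\T(\dot{\bPsi}+l\bPsi)=0$ almost everywhere. Passing to orthogonal
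complements gives the claim. \hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{p2}.} Below, $t$ is large, independently of the
unit vector $q\in S$. Put $f=q\T\Psi$ and $\overline f=q\T\bPsi$. The matrix
$G(t)$ has its range in $S$ and has $\dim S$ eigenvalues at least
$\underline\alpha$. Hence $\int_t^{t+T}f^2ds\ge\underline\alpha$.

By \eqref{mc}, choose $h>0$ such that
$\int_t^{t+T}\|\Psi(s+\tau)-\Psi(s)\|^2ds\le\underline\alpha/4$ for all $t$ and
all $\tau\in[0,h]$. Averaging \eqref{filt} over $[s,s+h]$ gives
\begin{multline*}
f(s)=\frac{\overline f(s+h)-\overline f(s)}{h}
+\frac lh\int_0^h\overline f(s+\tau)\,d\tau\\
+\frac1h\int_0^h\bigl(f(s)-f(s+\tau)\bigr)d\tau .
\end{multline*}
The triangle inequality in $L^2(t,t+T)$ yields
\begin{equation}\label{low}
\sqrt{\underline\alpha}\le\Bigl(\frac2h+l\Bigr)
\|\overline f\|_{L^2(t,t+T+h)}+\frac{\sqrt{\underline\alpha}}{2}.
\end{equation}
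By \eqref{filt}, \eqref{spe} and the Cauchy--Schwarz inequality,
$\|\bPsi(t+T)\|\le e^{-lT}\|\bPsi(t)\|+\sqrt{T\overline\alpha}$. So eventually
$\|\bPsi\|\le M:=1+\sqrt{T\overline\alpha}/(1-e^{-lT})$. Keeping only the last
$T+h$ units of time in \eqref{quad} and using \eqref{low}, we obtain
\[
q\T\varphi(t+T+h)q\ge
\frac{\underline\alpha\,e^{-k_0(T+h)}}{4(l+2/h)^2(1+M^2)^2}=:\mu .
\]
This is \eqref{mu}. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{t1}.} Part 1 follows from
Propositions~\ref{p1} and~\ref{p2}. For part 2, put $\Theta=\Pi\theta$ and
$\tilde\Theta=\hat\theta-\Theta$. Since $\beps\le\mu$, eventually only the zero
eigenvalues are discarded. Then $\Phi=\varphi+\varepsilon(I-\Pi)$ and
$\Phi\Theta=\varphi\theta$. Consequently,
\begin{equation}\label{key}
y\approx\Phi\Theta,\qquad
\omega\ge\omega_*:=\mu^r\varepsilon^{p-r}\ \text{ eventually}.
\end{equation}

\textbf{Step 1.} As $\Theta$ is constant and $\adj(\Phi)\Phi=\omega I$, the law
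\eqref{law} reads
\[
\dot{\tilde\Theta}=-\gamma\omega^2\tilde\Theta
+\gamma\omega\adj(\Phi)(y-\Phi\Theta).
\]
Both $\gamma$ and $\Phi$ are bounded, and eventually
$\gamma\omega^2\ge\min\{\gamma_0,\gamma_1\omega_*^2\}>0$. Thus
$\tilde\Theta\approx0$ by \eqref{key} and \eqref{cmp}. Moreover,
\[
\|\hat\theta-\theta\|\le\|(I-\Pi)\theta\|+\|\tilde\Theta\|
\le\theta_{\max}+\|\tilde\Theta\| .
\]

\textbf{Step 2.} Since $\Psi\in S$, we have $\theta\T\Psi=\Theta\T\Psi$. Put
$L=\er\T P\er$, $\rho=\|B\T P\er\|\,\|\Psi\|$ and
$a=\lambda_n(Q)/\lambda_1(P)$. By \eqref{ctrl} and \eqref{err},
\[
\dot L\le-aL+2\rho\|\tilde\Theta\|-2\kappa\rho^2
\le-aL+\frac{\|\tilde\Theta\|^2}{2\kappa}.
\]
So $L\approx0$ by \eqref{cmp}, and $\er\approx0$. The signals $\er$ and
$\hat\theta$ are continuous, so enlarging $C$ gives \eqref{goal} for all
$t\ge0$. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{t2}.} Steps 1 and 2 require only \eqref{key} and
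that $\Psi\in S$ eventually. It remains to verify \eqref{key}.

By \eqref{filt}, $(I-\Pi)\bPsi\approx0$. Then \eqref{ext} and \eqref{cmp} give
$(I-\Pi)\varphi\approx0$, and by symmetry
$\varphi\approx\varphi\Pi\approx\Pi\varphi\Pi$. The min--max principle on $S$
and $S^\perp$ shows that eventually
\[
\lambda_r(\varphi)\ge\mu,\qquad
\lambda_{r+1}(\varphi)\le\|(I-\Pi)\varphi\|\approx0 .
\]
As $0<\beps\le\mu$, eventually exactly the last $p-r$ eigenvalues are discarded,
and $\omega\ge\omega_*$.

For such $t$, the nonzero eigenvalues of the symmetric matrix
$(\Phi-\varphi)\varphi$ are among the numbers
$(\varepsilon-\lambda_i(\varphi))\lambda_i(\varphi)$, $i>r$. Hence
\[
(\Phi-\varphi)\Pi\varphi\Pi\approx(\Phi-\varphi)\varphi\approx0 .
\]
Multiply on the right by $(\Pi\varphi\Pi)^\dagger$. By \eqref{mu}, this matrix
has norm at most $1/\mu$, and its product with $\Pi\varphi\Pi$ is $\Pi$. We get
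$\Phi\Pi\approx\varphi\Pi\approx\varphi$, and so
$\Phi\Theta\approx\varphi\theta\approx y$. \hfill$\square$

\end{document}
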